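# Matching Bounds for Breakdown Points at Almost Every Sample in Transformation Models

Claude

*Autonomous unpublished manuscript*

**Abstract** The highest finite sample breakdown point of measurable equivariant estimators is determined at almost every sample. This is done for every model in which a noncompact, locally compact, second countable group acts transitively on the parameter space with compact isotropy group, and the observations are independent with positive densities that are continuous in the parameter and have integrable local envelopes. The upper bound of Davies and Gather (2005) is sharpened by replacing fixed subsamples with recurrent subsamples. The new bound is always attained by a possibly set-valued likelihood estimator. If the Jacobians do not depend on the observation, it equals the d-fullness lower bound of Vandev (1993) for the likelihood, adjusted by the modular function of the group. For amenable groups, the corresponding bound holds without equivariance if robustness is required uniformly in the parameter. The results are applied to multivariate regression with an arbitrary full rank design and structured scatter, including matrix and tensor data.

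## 1 Introduction

There are two general tools for deciding whether an estimator has the highest possible breakdown point. The upper bound of Davies and Gather (2005) counts the observations which a transformation can leave fixed while it drives the parameter to infinity. The lower bound of Vandev (1993), Vandev and Neykov (1998) and Müller and Neykov (2003) counts the observations which a quality function needs to confine the parameter to a compact set. Müller (2013) put the two tools side by side. She showed that they agree for trimmed estimators in multivariate regression and in univariate regression with unknown scale.

In these examples the agreement is found by computing both bounds. The first bound depends only on the group and the second only on the quality function, so it is not clear why they should agree, and in general they do not. This paper shows that at almost every sample the discrepancy is removed by two changes. In the upper bound, fixed points are replaced by recurrence. In the lower bound, the likelihood is multiplied by the modular function if the group is not unimodular. The resulting bounds are equal in all models of Section 2, without any computation in the particular model.

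Section 3 gives the new upper bound. Section 4 evaluates it for semialgebraic actions and for multivariate regression. Section 5 contains the main results: almost surely a subsample is either recurrent or has a sub-compact adjusted negative loglikelihood, and so the upper bound is attained. The underlying idea is Hopf's decomposition of a nonsingular action into a conservative and a dissipative part, see Aaronson (1997) and, for locally compact groups, Avraham-Re'em and Peterzil (2024). For Gaussian group models, Améndola et al. (2021) related the existence of maximum likelihood estimators to stability in invariant theory. The dichotomy can be read as a probabilistic counterpart of the generic stability criteria of Popov (1970) and Schofield (1992). It requires neither normality nor an algebraic group.

Section 6 removes the equivariance assumption for amenable groups. Section 7 treats matrix and tensor data, for which the results of Derksen and Makam (2021) and Derksen et al. (2022) make the optimum explicit. It also gives models in which the bound of Davies and Gather cannot be attained.

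Two restrictions apply throughout. The results concern almost every uncontaminated sample, while the outliers are arbitrary. They also concern the whole parameter. Aspects with a noncompact isotropy group, such as location alone under the affine group, are not covered.

## 2 Definitions of the Breakdown Point and of the Model

Let $G$ be a noncompact, locally compact, second countable group with unit $e$. It acts in a jointly Borel way on a standard Borel space $\mathscr Z$. The parameter space is $\Theta=G/K$ with a compact subgroup $K$, and $\theta_0=eK$. For compact $C\subset\Theta$, the set $\{g;\ gC\cap C\ne\emptyset\}$ is then compact. Fix compact sets $C_1\subset C_2\subset\dots$ such that every compact subset of $\Theta$ lies in one of them.

For $\mathbf Z=(z_1,\dots,z_N)\in\mathscr Z^N$ and $A\subset\{1,\dots,N\}$, write $\mathbf Z_A=(z_n)_{n\in A}$. The group acts componentwise. The set of samples which differ from $\mathbf Z$ in at most $M$ positions is $\mathscr Z_M(\mathbf Z)$.

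**Definition 1.** An estimator assigns a set $\hat\theta(\mathbf Z)\subset\Theta$ to each sample, such that $\{\mathbf Z;\ \emptyset\ne\hat\theta(\mathbf Z)\subset C\}$ is Borel for every compact $C$. It is equivariant if $\hat\theta(g\mathbf Z)=g\hat\theta(\mathbf Z)$ for all $g$ and $\mathbf Z$. With

$$E_M(C):=\{\mathbf Z;\ \emptyset\ne\hat\theta(\overline{\mathbf Z})\subset C\text{ for all }\overline{\mathbf Z}\in\mathscr Z_M(\mathbf Z)\},$$

its breakdown point at $\mathbf Z$ is

$$\varepsilon^*(\hat\theta,\mathbf Z):=\frac1N\min\{M\ge0;\ \mathbf Z\notin E_M(C)\text{ for every compact }C\}.$$

For single-valued estimators this is the usual definition by compact sets. Sets are allowed because an estimate may fail to exist and because ties cannot always be broken equivariantly. The lower bounds below hold for every choice of a point from the set.

The set $E_M(C)$ is the complement of an analytic set, so it is universally measurable. If $s(\mathbf Z,\theta)$ is Borel in $\mathbf Z$ and continuous in $\theta$, then $\arg\min_\theta s(\mathbf Z,\theta)$ is an estimator. To see this, write $\Theta\setminus C$ as a countable union of compact sets. The minimizers form a nonempty subset of $C$ exactly when the minimum over $C$ is smaller than the minimum over each of these sets.

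**Definition 2.** A transformation model consists of $\sigma$-finite measures $\mu_1,\dots,\mu_N$ on $\mathscr Z$ and a function $f:\mathscr Z\times\Theta\to(0,\infty)$. This function is Borel in $z$, continuous in $\theta$, and a probability density in $z$ with respect to each $\mu_n$. Two conditions are required.

(M1) There is a positive Borel function $J$, the Jacobian, such that

$$\int u(gz)J(g,z)\,\mu_n(dz)=\int u\,d\mu_n,\qquad f(gz,g\theta)J(g,z)=f(z,\theta)$$

for all $g,z,\theta,n$ and all Borel $u\ge0$.

(M2) $\int\sup_{\theta\in C}f(z,\theta)\,\mu_n(dz)<\infty$ for all $n$ and all compact $C$.

Under $P_\theta$ the observations are independent with distributions $f(\cdot,\theta)\mu_n$. By (M1), $g\mathbf Z$ has distribution $P_{g\theta}$ if $\mathbf Z$ has distribution $P_\theta$. The measures $\mu_n$ may differ, so that fixed designs are included.

All $P_\theta$ have the same null sets as $\mu_1\otimes\dots\otimes\mu_N$, and "almost every" refers to these. Statements about almost every sample therefore remain true if the data have any other density with respect to this product measure. We write $\mu_A=\bigotimes_{n\in A}\mu_n$.

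## 3 A General Upper Bound

**Definition 3.** A Borel set $W\subset\mathscr Z^A$ is wandering if

$$R(W):=\{g\in G;\ gW\cap W\neq\emptyset\}$$

is relatively compact.

Countable unions of wandering sets form a class which is closed under countable unions. Hence this class has a member $D_A$ of maximal probability under $P_{\theta_0}$. Every wandering set is contained in $D_A$ up to a null set. Thus $D_A$ is unique up to null sets, and it does not depend on $f$.

**Definition 4.** The subsample $\mathbf Z_A$ is transient if $\mathbf Z_A\in D_A$, and recurrent otherwise. The recurrence parameter is

$$\rho(\mathbf Z):=\max\{\operatorname{card}A;\ \mathbf Z_A\text{ is recurrent}\}.$$

Its essential supremum is denoted by $\bar\rho$.

The empty subsample is recurrent because $G$ is not compact. If $W$ is wandering, so is $W\times\mathscr Z$. Therefore, almost surely, every subsample containing a transient one is transient.

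**Theorem 1.** *In a transformation model, every equivariant estimator satisfies*

$$\varepsilon^*(\hat\theta,\mathbf Z)\le\frac1N\left\lfloor\frac{N-\rho(\mathbf Z)+1}{2}\right\rfloor\tag{1}$$

*for almost every $\mathbf Z$.*

*Proof.* Fix $A$ and put $M=\lfloor(N-\operatorname{card}A+1)/2\rfloor$. Split the complement of $A$ into sets $I$ and $I'$ with at most $M$ elements each.

Suppose that $\mathbf Z,\mathbf Z'\in E_M(C_j)$ and $\mathbf Z'_A=g\mathbf Z_A$. Then

$$\overline{\mathbf Z}:=(\mathbf Z_A,\mathbf Z_I,g^{-1}\mathbf Z'_{I'})\in\mathscr Z_M(\mathbf Z),\qquad g\overline{\mathbf Z}=(\mathbf Z'_A,g\mathbf Z_I,\mathbf Z'_{I'})\in\mathscr Z_M(\mathbf Z').$$

The nonempty sets $\hat\theta(\overline{\mathbf Z})$ and $g\hat\theta(\overline{\mathbf Z})$ thus both lie in $C_j$, so that $gC_j\cap C_j\ne\emptyset$. Consequently every Borel subset of the projection of $E_M(C_j)$ to $\mathscr Z^A$ is wandering.

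Choose a Borel set $E\subset E_M(C_j)$ of the same probability. Let $W$ be the set of points of $\mathscr Z^A$ at which the section of $E$ has positive probability. By Fubini's theorem, $W$ is Borel and $\mathbf Z_A\in W$ for almost every $\mathbf Z\in E$. Since $W$ is contained in the projection of $E$, it is wandering.

Taking the union over $j$ shows that $\mathbf Z_A$ is transient for almost every $\mathbf Z$ with $\varepsilon^*(\hat\theta,\mathbf Z)>M/N$. There are only finitely many sets $A$, so (1) follows. □

The two contaminated samples are built as in the proof of Davies and Gather (2005), see also Müller (2013), Theorem 1. That proof uses $\mathbf Z'=\mathbf Z$, so that $g$ has to fix $\mathbf Z_A$. Its bound is (1) with $\Delta(\mathbf Z)$ in place of $\rho(\mathbf Z)$. Here $\Delta(\mathbf Z)$ is the largest number of observations fixed by one transformation whose powers move all parameters arbitrarily far.

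A subsample with a noncompact stabilizer belongs to no wandering set. Hence $\Delta(\mathbf Z)\le\rho(\mathbf Z)$ whenever distances are measured by a pseudometric that is bounded on compact sets. Section 7.3 shows that the difference can be arbitrarily large.

## 4 Example: Semialgebraic Actions

For algebraic transformations it suffices to count fixed points, provided that every noncompact stabilizer is counted.

**Theorem 2.** *Let $G$ be a closed semialgebraic subgroup of a general linear group. Let it act continuously and with semialgebraic graph on a semialgebraic set $\mathscr Z$. Then $D_A$ can be taken as the set of subsamples with compact stabilizer.*

*Proof.* The stabilizer of a point of a wandering set $W$ is closed and contained in $R(W)$, so it is compact.

For the converse we use that every semialgebraic equivalence relation has a semialgebraic set of representatives, see van den Dries (1998), Chapter 6, (1.2). Let $Y\subset\mathscr Z^A$ be such a set for the orbits of $G$. Put

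$$V_j=\{g\in G;\ \|g\|\le j,\ \|g^{-1}\|\le j\}.$$

Let $Y_j$ consist of the points of $Y$ whose stabilizer lies in $V_j$. The sets $W_j=V_jY_j$ are semialgebraic, and they cover all subsamples with compact stabilizer.

If $gvy=v'y'$ with $v,v'\in V_j$ and $y,y'\in Y_j$, then $y=y'$ and $v'^{-1}gv\in V_j$. Hence $R(W_j)\subset V_jV_jV_j$, and $W_j$ is wandering. □

### 4.1 Multivariate regression with structured scatter

Let $H$ be a closed semialgebraic subgroup of $GL_p(\mathbb R)$. Consider

$$y_n=\mathbf B^\top x_n+e_n,\qquad e_n\sim N_p(0,\Sigma),\qquad \Sigma\in\{aa^\top;\ a\in H\},$$

with independent errors. The design $\mathbf X=(x_1,\dots,x_N)^\top\in\mathbb R^{N\times r}$ is fixed and has rank $r\ge1$. The parameter is $\theta=(\mathbf B,\Sigma)$.

The group $G$ consists of the linear maps

$$(x,y)\mapsto(x,\ ay+\mathbf B^\top x),\qquad a\in H,\quad\mathbf B\in\mathbb R^{r\times p}.$$

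Let $\mu_n$ be the product of the point mass at $x_n$ and Lebesgue measure. Then (M1) holds with $J=|\det a|$, and (M2) holds as well. Outliers may change both $x_n$ and $y_n$.

The nonidentifiability parameter $\mathscr N_\beta(\mathbf X)$ of Müller (1995) is the largest cardinality of a set $A$ with $\operatorname{rank}\mathbf X_A<r$.

**Definition 5.** The number $m_H$ is the smallest $m\ge0$ such that Lebesgue almost every $m$-tuple of vectors in $\mathbb R^p$ has a compact stabilizer in $H$.

Since a basis has trivial stabilizer, $m_H\le p$.

**Theorem 3.** *If $N\ge r+m_H$, then*

$$\bar\rho=\max\{\mathscr N_\beta(\mathbf X),\ r+m_H-1\}.\tag{2}$$

*Proof.* Let $\mathbf Y_A$ have the rows $y_n^\top$, $n\in A$. The pair $(a,\mathbf B)$ fixes $\mathbf Z_A$ if and only if

$$\mathbf Y_Aa^\top+\mathbf X_A\mathbf B=\mathbf Y_A.$$

If $\operatorname{rank}\mathbf X_A<r$, the solutions with $a=\mathbf I_p$ already form an unbounded set.

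If the rank is $r$, let the columns of $\mathbf U$ be an orthonormal basis of the orthogonal complement of the column space of $\mathbf X_A$. The equation can be solved for $\mathbf B$ exactly when $\mathbf U^\top\mathbf Y_Aa^\top=\mathbf U^\top\mathbf Y_A$. The solution is then unique and continuous in $a$. The rows of $\mathbf U^\top\mathbf Y_A$ are $\operatorname{card}A-r$ independent normal vectors. So the stabilizer is almost surely compact if and only if $\operatorname{card}A-r\ge m_H$. Theorem 2 now gives (2). □

### 4.2 Axial data

Let the observations be lines through the origin of $\mathbb R^p$, $p\ge2$, represented by unit vectors, and let $G=SL_p(\mathbb R)$. The angular Gaussian densities $f(z,\Sigma)=(z^\top\Sigma^{-1}z)^{-p/2}$, $\det\Sigma=1$, form a transformation model with $J(g,z)=\|gz\|^{-p}$.

In general position, $p$ lines have a noncompact stabilizer and $p+1$ lines have a finite one. Hence $\rho=p$ almost surely for $N\ge p$. In this example the Jacobian depends on the observation.

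## 5 A Lower Bound Which Coincides with the Upper Bound

**Definition 6.** A function $\gamma:\Theta\to\mathbb R$ is sub-compact if $\{\theta;\ \gamma(\theta)\le c\}$ is relatively compact for every $c$. A set of $N$ functions is $d$-full if the maximum of any $d$ of them is sub-compact.

This is the form of Vandev's concept used by Müller and Neykov (2003).

Let $\lambda$ be a left Haar measure on $G$. Then $\tilde\lambda(V)=\lambda(V^{-1})$ is a right Haar measure, and $\tilde\lambda=\delta\lambda$ with a continuous homomorphism $\delta:G\to(0,\infty)$. We call $\delta$ the modular function. It equals 1 on $K$, so $\delta(g\theta_0):=\delta(g)$ is well defined.

**Definition 7.** The adjusted likelihood of a subsample is

$$L(\mathbf Z_A,\theta):=\delta(\theta)\prod_{n\in A}f(z_n,\theta).$$

For unimodular groups, which include all abelian, discrete and reductive groups, this is the ordinary likelihood. In univariate regression with unknown scale $\sigma$ we have $\delta=\sigma^r$, which is the usual correction for degrees of freedom. By (M1),

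$$L(g\mathbf Z_A,g\theta)=c(g,\mathbf Z_A)\,L(\mathbf Z_A,\theta)\tag{3}$$

with a positive factor that does not depend on $\theta$.

### 5.1 Recurrence and sub-compactness

**Lemma 1.** *Let $s:\mathscr Z^A\times\Theta\to\mathbb R$ be Borel in $\mathbf z$ and continuous in $\theta$. Suppose that $s(g\mathbf z,g\theta)-s(\mathbf z,\theta)$ does not depend on $\theta$. Then almost every $\mathbf z$ for which $s(\mathbf z,\cdot)$ is sub-compact is transient.*

*Proof.* The set of minimizers is equivariant. Therefore the Borel sets $\{\mathbf z;\ \emptyset\ne\arg\min s(\mathbf z,\cdot)\subset C_j\}$ are wandering. Their union contains every $\mathbf z$ for which $s(\mathbf z,\cdot)$ is sub-compact. □

**Theorem 4.** *In a transformation model, the following are equivalent for every $A$ and almost every $\mathbf z\in\mathscr Z^A$:*

*(a) $\mathbf z$ is transient.*

*(b) $\int_GL(\mathbf z,g\theta_0)\,\lambda(dg)<\infty$.*

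*(c) $-\log L(\mathbf z,\cdot)$ is sub-compact.*

Condition (b) says that the posterior for the right Haar prior is proper. Its equivalence with (a) is a form of Hopf's criterion and is not new. A full proof is given because (c) needs the same argument for an envelope of $f$.

*Proof.* Lemma 1 and (3) show that (c) implies (a).

Suppose that (b) holds, and let $\pi_{\mathbf z}$ be the probability measure on $G$ proportional to $L(\mathbf z,g\theta_0)\lambda(dg)$. By (3), $\pi_{g\mathbf z}(gV)=\pi_{\mathbf z}(V)$. For compact $V$, let $W$ be the Borel set of all $\mathbf z$ satisfying (b) and $\pi_{\mathbf z}(V)>1/2$. If $\mathbf z$ and $g\mathbf z$ lie in $W$, then $V$ and $g^{-1}V$ both have $\pi_{\mathbf z}$-measure above $1/2$. They intersect, so $g\in VV^{-1}$ and $W$ is wandering. Countably many such sets cover all $\mathbf z$ satisfying (b). This gives (a).

It remains to prove (b) and (c) almost everywhere on a wandering set $W$. Choose a compact neighbourhood $U=U^{-1}$ of $e$ and put

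$$f^*(\mathbf z,g):=\prod_{n\in A}\max_{u\in U}f(z_n,gu\theta_0).$$

The measure $\nu=f^*(\cdot,e)\mu_A$ is finite by (M2). By (M1), its image under $g$ is $f^*(\cdot,g)\mu_A$. Tonelli's theorem gives

$$\int_W\int_Gf^*(\mathbf z,g)\,\tilde\lambda(dg)\,\mu_A(d\mathbf z)=\int\tilde\lambda\{g;\ g\mathbf z\in W\}\,\nu(d\mathbf z).\tag{4}$$

If $g_0\mathbf z\in W$ for some $g_0$, then $\{g;\ g\mathbf z\in W\}\subset R(W)g_0$. By right invariance, the integrand on the right of (4) is at most $\tilde\lambda(\overline{R(W)})<\infty$. Hence

$$\Phi(g):=\delta(g)f^*(\mathbf z,g)$$

is $\lambda$-integrable for almost every $\mathbf z\in W$. Since $L(\mathbf z,g\theta_0)\le\Phi(g)$, this proves (b).

The symmetry of $U$ gives $\delta(u)L(\mathbf z,g\theta_0)\le\Phi(gu)$ for all $u\in U$. Integration over $U$ yields

$$\tilde\lambda(U)\,L(\mathbf z,g\theta_0)\le\int_{gU}\Phi\,d\lambda.$$

As $g$ leaves every compact set, so does $gU$, and the right side tends to zero. This is (c). □

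The proof does not use that $f$ integrates to one. This will be needed in Section 5.3.

### 5.2 An estimator attaining the upper bound

Call a subsample regular if it satisfies (c). This is a Borel condition, and it is invariant by (3). For a regular subsample put

$$Q(\mathbf Z_A,\theta):=-\log\frac{L(\mathbf Z_A,\theta)}{\max_{\theta'}L(\mathbf Z_A,\theta')}.$$

This function is continuous and sub-compact in $\theta$, and $Q(g\mathbf Z_A,g\theta)=Q(\mathbf Z_A,\theta)$.

A set $S\subset\{1,\dots,N\}$ is admissible for $\mathbf Z$ if $\mathbf Z_A$ is regular for all $A\subset S$ with $\operatorname{card}A\ge2\operatorname{card}S-N$. Define

$$s(\mathbf Z,\theta):=\min_{S\text{ admissible}}\ \max_{A\subset S,\ \mathbf Z_A\text{ regular}}Q(\mathbf Z_A,\theta),\qquad\hat\theta_L(\mathbf Z):=\arg\min_\theta s(\mathbf Z,\theta).$$

If no set is admissible, put $\hat\theta_L(\mathbf Z)=\emptyset$. This is an equivariant estimator. Its amount of trimming depends on the degeneracy of the retained observations, an idea taken from the modified median absolute deviation of Davies and Gather (2005).

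**Theorem 5.** *In every transformation model and for almost every $\mathbf Z$,*

$$\varepsilon^*(\hat\theta_L,\mathbf Z)=\frac1N\left\lfloor\frac{N-\rho(\mathbf Z)+1}{2}\right\rfloor.$$

*Proof.* By Theorem 1, only the lower bound has to be shown. By Theorem 4 we may assume that all subsamples of $\mathbf Z$ with more than $\rho(\mathbf Z)$ elements are regular. We may also assume $\rho(\mathbf Z)<N$. Put

$$M=\left\lfloor\frac{N-\rho(\mathbf Z)-1}2\right\rfloor,\qquad c=\max_{\mathbf Z_A\text{ regular}}Q(\mathbf Z_A,\theta_0),$$

$$C=\bigcup_{\mathbf Z_A\text{ regular}}\{\theta;\ Q(\mathbf Z_A,\theta)\le c\}.$$

The set $C$ is compact and depends only on $\mathbf Z$.

Let $\overline{\mathbf Z}\in\mathscr Z_M(\mathbf Z)$, and let $S_0$ be a set of $N-M$ unchanged positions. Since $2\operatorname{card}S_0-N=N-2M>\rho(\mathbf Z)$, the set $S_0$ is admissible for $\overline{\mathbf Z}$. Thus $s(\overline{\mathbf Z},\theta_0)\le c$.

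Now let $s(\overline{\mathbf Z},\theta)\le c$, and let $S$ attain the minimum in the definition of $s(\overline{\mathbf Z},\theta)$. The set $A=S\cap S_0$ satisfies

$$\operatorname{card}A\ge2\min\{\operatorname{card}S,\operatorname{card}S_0\}-N.$$

The smaller of $S$ and $S_0$ is admissible, so $\overline{\mathbf Z}_A=\mathbf Z_A$ is regular. As $A\subset S$, we get $Q(\mathbf Z_A,\theta)\le c$, and hence $\theta\in C$.

The continuous function $s(\overline{\mathbf Z},\cdot)$ therefore attains its minimum, and all minimizers lie in $C$. This means $\mathbf Z\in E_M(C)$, so the breakdown point is at least $(M+1)/N$. □

### 5.3 Trimmed likelihood estimators

The usual trimmed likelihood estimators compare the densities of different observations. They are equivariant if the Jacobian does not depend on the observation, that is, if $J(g,z)=\chi(g)$. Assume this now.

By (M1), $\chi$ is a Borel homomorphism and hence continuous. Like $\delta$, it can be regarded as a function on $\Theta$. The function $\bar f(z,\theta):=\chi(\theta)f(z,\theta)$ satisfies $\bar f(gz,g\theta)=\bar f(z,\theta)$. We say that the model has light tails if $\bar f$ is bounded and (M2) holds for $f^\alpha$ for every $\alpha>0$. The normal models of Section 4.1 have light tails.

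For $1\le d\le N$, use the quality function

$$q(z,\theta):=-\log f(z,\theta)-\frac1d\log\delta(\theta).\tag{5}$$

Let $q_{(1)}(\mathbf Z,\theta)\le\dots\le q_{(N)}(\mathbf Z,\theta)$ be its ordered values at the observations. The quantile estimator is $\arg\min_\theta q_{(h)}(\mathbf Z,\theta)$, and the trimmed estimator is $\arg\min_\theta\sum_{n=1}^hq_{(n)}(\mathbf Z,\theta)$. Both are equivariant, since $q(gz,g\theta)-q(z,\theta)$ depends only on $g$.

**Theorem 6.** *Consider a transformation model with $J(g,z)=\chi(g)$, and let $\lfloor\frac{N+d}2\rfloor\le h\le\lfloor\frac{N+d+1}2\rfloor$. The following statements hold for almost every $\mathbf Z$.*

*(i) The set $\{q(z_n,\cdot);\ n=1,\dots,N\}$ is $d$-full if and only if $d>\rho(\mathbf Z)$.*

*(ii) If $d>\rho(\mathbf Z)$, the quantile estimator has breakdown point at least $\frac1N\lfloor\frac{N-d+2}2\rfloor$. For $d=\rho(\mathbf Z)+1$ it attains the upper bound (1).*

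*(iii) If the model has light tails, then (ii) also holds for the trimmed estimator. If in addition $\delta=\chi^r$ for some $r<d$, it holds for the trimmed estimator based on $-\log f$ as well.*

*Proof.* (i) If $\operatorname{card}A=d$, then

$$\max_{n\in A}q(z_n,\theta)\ge-\frac1d\log L(\mathbf Z_A,\theta).$$

So $d>\rho(\mathbf Z)$ implies $d$-fullness by Theorem 4. Conversely, Lemma 1 applies to the left side. Hence $d$-fullness implies that all subsamples with $d$ elements are transient, and then so are all larger ones.

(ii) We follow the argument of Müller and Neykov (2003). Put

$$M=\min\{N-h,h-d\}=\left\lfloor\frac{N-d}2\right\rfloor$$

and let $\overline{\mathbf Z}\in\mathscr Z_M(\mathbf Z)$. At least $h$ observations are unchanged, and any $h$ observations include $d$ unchanged ones. Therefore

$$q_{(h)}(\overline{\mathbf Z},\theta_0)\le\max_nq(z_n,\theta_0),\qquad q_{(h)}(\overline{\mathbf Z},\theta)\ge\min_{\operatorname{card}A=d}\ \max_{n\in A}q(z_n,\theta).$$

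By (i), the last expression is a minimum of finitely many sub-compact functions, so it is sub-compact. Minimizers thus exist and lie in a compact set depending only on $\mathbf Z$. The breakdown point is at least $(M+1)/N$.

(iii) The function $q$ can be unbounded below, so $d$-fullness alone does not control the sum. Put

$$u=-\log(\bar f/\sup\bar f)\ge0,\qquad b=d\log\chi-\log\delta.$$

Up to an additive constant, $q=u+\kappa b$ with $\kappa=1/d$. If $\delta=\chi^r$, then $-\log f$ has the same form with $\kappa=1/(d-r)$. It suffices to treat the quality function $u+\kappa b$ for an arbitrary $\kappa>0$. The corresponding trimmed estimator is equivariant.

Take $M$ and $\overline{\mathbf Z}$ as in (ii), and set $\alpha=1/(h\kappa)$. At $\theta_0$ the trimmed sum is at most $h\max_nu(z_n,\theta_0)$. Since $u\ge0$, at any $\theta$ it is at least

$$\frac1\alpha\min_{\operatorname{card}A=d}\Big[\alpha\sum_{n\in A}u(z_n,\theta)+b(\theta)\Big].$$

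Up to a constant, the bracket is the negative logarithm of the adjusted likelihood built from $\bar f^{\alpha}/\chi$. This function satisfies (M1), and it satisfies (M2) because the tails are light. Transience does not depend on the density, so Theorem 4 shows that the bracket is sub-compact. The proof ends as in (ii). □

For a unimodular group, (i) says that the smallest $d$ for which the negative loglikelihoods are $d$-full is almost surely $\rho(\mathbf Z)+1$. In particular, it is the same for all densities satisfying Definition 2 with the given measures and Jacobian.

The exceptional null set cannot be avoided, even in algebraic models. Let the matrices $\operatorname{diag}(t^2,1/t)$, $t>0$, act on centred normal vectors in $\mathbb R^2$. An observation $(0,y)$ with $y\ne0$ has trivial stabilizer. Its quality function is $t^2y^2/2+\log t$ plus a constant, and no finite maximum of such functions is sub-compact.

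## 6 An Upper Bound without Equivariance

A constant estimator never breaks down in the sense of Definition 1. Such estimators can be excluded without equivariance, by requiring that the contaminated estimate stay near the true parameter, uniformly in this parameter.

**Definition 8.** The uniform breakdown point of an estimator is

$$\varepsilon_u(\hat\theta):=\frac1N\min\Big\{M\ge0;\ \sup_{C\text{ compact}}\ \inf_{g\in G}P_{g\theta_0}(E_M(gC))<1\Big\}.$$

For an equivariant estimator, $E_M(gC)=gE_M(C)$. Then $\varepsilon_u(\hat\theta)$ is the essential infimum of $\varepsilon^*(\hat\theta,\mathbf Z)$, the breakdown point which is guaranteed with probability one. By Theorems 1 and 5, its highest value among equivariant estimators is

$$\frac1N\left\lfloor\frac{N-\bar\rho+1}{2}\right\rfloor.\tag{6}$$

The next result is of Hunt–Stein type, see Bondar and Milnes (1981). It uses the following property of amenable groups, due to Emerson and Greenleaf (1967): for every compact $V\ni e$, the infimum of $\tilde\lambda(F_0V)/\tilde\lambda(F_0)$ over compact sets $F_0$ of positive measure equals 1. All solvable groups are amenable.

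**Theorem 7.** *In a transformation model with an amenable group, the highest uniform breakdown point among all estimators is (6).*

*Proof.* Only the upper bound is left. Choose $A$ with $\operatorname{card}A=\bar\rho$ and

$$\eta:=P_{\theta_0}(\mathbf Z_A\text{ is recurrent})>0.$$

Let $M=\lfloor(N-\bar\rho+1)/2\rfloor$ and suppose that $\varepsilon_u(\hat\theta)>M/N$. Then there is a compact $C$ with $P_{g\theta_0}(E_M(gC))\ge1-\eta/8$ for all $g$. The set $R=\{g;\ gC\cap C\ne\emptyset\}$ is compact.

For a compact neighbourhood $V$ of $e$, put

$$w(\mathbf z):=\frac{\int_RL(\mathbf z,g\theta_0)\,\lambda(dg)}{\int_VL(\mathbf z,g\theta_0)\,\lambda(dg)}.$$

By Theorem 4, the denominator tends to infinity for almost every recurrent $\mathbf z$ as $V$ exhausts $G$. So we can fix $V$ with $P_{\theta_0}(w(\mathbf Z_A)\le1/2)\ge3\eta/4$. By amenability there is a compact $F_0$ such that $F=F_0V$ satisfies $\tilde\lambda(F_0)>\frac23\tilde\lambda(F)$.

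Draw $\gamma$ from the normalized restriction of $\tilde\lambda$ to $F$, and then draw $\mathbf Z$ from $P_{\gamma\theta_0}$. Let $(\gamma',\mathbf Z')$ be a conditionally independent copy of $(\gamma,\mathbf Z)$ given $\mathbf Z_A$. The event $\mathbf Z\in E_M(\gamma C)$ is universally measurable, because inclusion in $\gamma C$ can be tested on a countable base of $\Theta$.

With probability at least $1-\eta/4$, both $\mathbf Z\in E_M(\gamma C)$ and $\mathbf Z'\in E_M(\gamma'C)$ hold. Since $\mathbf Z_A=\mathbf Z'_A$, some sample lies in $\mathscr Z_M(\mathbf Z)\cap\mathscr Z_M(\mathbf Z')$. On this event its estimate is a nonempty subset of $\gamma C\cap\gamma'C$. Hence

$$\Pr(\gamma'\notin\gamma R)\le\eta/4.\tag{7}$$

Given $(\gamma,\mathbf Z)$, the $\lambda$-density of $\gamma'$ is proportional to $1_F(g)L(\mathbf Z_A,g\theta_0)$. If $\gamma\in F_0$, then $\gamma V\subset F$, and (3) gives

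$$\Pr(\gamma'\in\gamma R\mid\gamma,\mathbf Z)\le w(\gamma^{-1}\mathbf Z_A).$$

The sample $\gamma^{-1}\mathbf Z$ has distribution $P_{\theta_0}$ and is independent of $\gamma$. Therefore

$$\Pr(\gamma'\notin\gamma R)>\frac23\cdot\frac{3\eta}4\cdot\frac12=\frac\eta4,$$

which contradicts (7). □

Often $G$ is not amenable but has a closed amenable subgroup $G_0$ which is transitive on $\Theta$. Definition 8 is the same for both groups, since $C$ can be taken $K$-invariant. The optimum over all estimators is then (6), with $\bar\rho$ computed for $G_0$.

## 7 Examples

### 7.1 Multivariate regression

Return to Section 4.1. There $\chi=|\det a|$. If $\lambda_H$ and $\tilde\lambda_H=\delta_H\lambda_H$ are the left and right Haar measures of $H$, those of $G$ are $|\det a|^{-r}\lambda_H(da)\,d\mathbf B$ and $\tilde\lambda_H(da)\,d\mathbf B$. Hence $\delta=\chi^r\delta_H$.

**Theorem 8.** *In the model of Section 4.1, let $N\ge r+m_H$,*

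$$d=\max\{\mathscr N_\beta(\mathbf X)+1,\ r+m_H\},\qquad h=\left\lfloor\frac{N+d}2\right\rfloor.$$

*The highest breakdown point which an equivariant estimator of $(\mathbf B,\Sigma)$ can guarantee with probability one is*

$$\frac1N\left\lfloor\frac{N-d+2}2\right\rfloor.\tag{8}$$

*It is attained by the trimmed estimator with quality function (5). If $H$ is unimodular, it is also attained by the ordinary trimmed normal likelihood estimator.*

*Proof.* Theorem 3 gives $d=\bar\rho+1$, so Theorems 1 and 6 apply. For unimodular $H$ we have $\delta=\chi^r$. If $m_H\ge1$, then $r<d$ and the last part of Theorem 6 can be used. If $m_H=0$, then $H$ is compact and $\delta=1$. □

The choices $H=\{\mathbf I_p\}$ and $H=GL_1(\mathbb R)$ give the values in Theorems 6 and 8 of Müller (2013) at almost every sample. For $H=GL_p(\mathbb R)$ we have $m_H=p$, and the estimator is the multivariate least trimmed squares estimator of Agulló et al. (2008).

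In the last case, the group $H_0$ of lower triangular matrices with positive diagonal is solvable and generates the same model. It also has $m_{H_0}=p$. Indeed, fewer than $p$ vectors are orthogonal to some $v\ne0$ with $v_p\ge0$. They are fixed by each matrix obtained from $\mathbf I_p$ by adding $tv^\top$, $t\ge0$, to its last row. By Theorem 7, the value (8) for unrestricted scatter is therefore the highest uniform breakdown point among all estimators.

### 7.2 Matrix and tensor data

The number $m_H$ is known in several models under another name.

**Lemma 2.** *Let $H$ be a noncompact real algebraic matrix group which is closed under transposition. Then $m_H$ is the smallest number of observations from $N_p(0,aa^\top)$, $a\in H$, for which the maximum likelihood estimator of the covariance matrix almost surely exists and is unique.*

*Proof.* A unique estimate is fixed by the stabilizer of the sample, so this stabilizer is compact.

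Conversely, $H$ is reductive and hence unimodular. By Theorems 2 and 4, at almost every sample with compact stabilizer the estimates form a nonempty compact set. Write two estimates as $aa^\top$ and $aSa^\top$, with $a\in H$ and positive definite $S\in H$. A real algebraic group contains all real powers of its positive definite elements. So $aS^ta^\top$ belongs to the model for all $t\in\mathbb R$.

Along this curve the negative loglikelihood is a linear function of $t$ plus a nonnegative combination of exponentials. It is convex and analytic, and it is minimal at $t=0$ and $t=1$. Hence it is constant. Compactness forces $S=\mathbf I_p$. □

For tensor data with separable covariance, $H$ is the group of invertible Kronecker products. Derksen et al. (2022) determined the uniqueness threshold of Lemma 2 for every tensor format. Theorem 8 converts it into the optimal breakdown point for every full rank design.

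For $p_1\times p_2$ matrices with $p_1,p_2\ge2$, the threshold of Derksen and Makam (2021) can be written as

$$m_H=\left\lceil\frac{p_1^2+p_2^2-1}{p_1p_2}\right\rceil\ \text{ if }p_1\ne p_2,\qquad m_H=3\ \text{ if }p_1=p_2.$$

In the location model, $r=1$ and $\mathscr N_\beta(\mathbf X)=0$, so the optimum (8) is $\frac1N\lfloor\frac{N-m_H+1}2\rfloor$.

Mayrhofer et al. (2025) obtained the value $\frac1N\lfloor\frac{N-k}2\rfloor$, with $k=\lfloor p_1/p_2+p_2/p_1\rfloor$, for the matrix minimum covariance determinant estimator. We have $m_H=k+1$, so that their value is optimal, unless $p_1p_2$ divides $p_1^2+p_2^2-1$. In the exceptional cases, which include $p_2=p_1+1$, we have $m_H=k$. Then one more outlier can be tolerated whenever $N-k$ is odd.

For square matrices, equivariance is a real restriction. Let $H_0$ be the solvable group of maps $Y\mapsto aYb^\top$ with lower triangular $a,b$ having positive diagonals. By the LU decomposition, almost every matrix can be transformed by $H_0$ into a regular diagonal matrix. The stabilizer of such a matrix consists of the maps with $a$ diagonal and $b=a^{-1}$, and it is noncompact. Among these maps, only the identity fixes a second matrix without zero entries. Hence $m_{H_0}=2$.

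In the location model with $N\ge4$, the highest uniform breakdown point among all estimators is therefore $\frac1N\lfloor\frac{N-1}2\rfloor$. Among estimators equivariant under all Kronecker products and translations it is $\frac1N\lfloor\frac{N-2}2\rfloor$, which is smaller for odd $N$. So amenability cannot be dropped from Theorem 7.

The higher value is attained by the trimmed estimator with the modular function of the triangular model. For odd $N$ the ordinary trimmed likelihood cannot attain it, since it is equivariant under the larger group. So the adjustment in (5) cannot be dropped in general either.

### 7.3 Recurrence without fixed points

Let $\mathscr Z=C(\mathbb R)$, and let $G=\Theta=\mathbb R$ act by time shifts. Each observation is a two-sided Brownian path which has a standard normal position at the unknown time $\theta$.

Let $\mu_n$ be the measure of $x+B(\cdot)$, where $x$ has Lebesgue measure and $B$ is two-sided standard Brownian motion. This measure is shift invariant, and $f(z,\theta)=\varphi(z(\theta))$ with the standard normal density $\varphi$. Condition (M2) holds for all positive powers of $f$, because the range of $B$ on a compact interval has finite expectation.

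The negative loglikelihood of $\mathbf Z_A$ is $\frac12\sum_{n\in A}z_n(\theta)^2$ plus a constant. Brownian motion tends to infinity in dimensions three and higher, and it returns to every ball in dimensions one and two. By Theorem 4, $\rho=2$ almost surely for $N\ge3$.

The highest breakdown point is thus $\frac1N\lfloor\frac{N-1}2\rfloor$, and least trimmed squares attains it. Almost no path is periodic, so $\Delta=0$. The bound $\frac1N\lfloor\frac{N+1}2\rfloor$ of Davies and Gather is not attained with positive probability by any measurable equivariant estimator.

For a larger gap, let $G=SL_p(\mathbb Z)$, $p\ge3$, act on centred normal vectors with covariance $gg^\top$, $g\in G$. Almost every vector has rationally independent coordinates, so again $\Delta=0$.

Write $p-2$ observations as the columns of a matrix $\mathbf Y$. Its first $p-1$ rows lie in $\mathbb R^{p-2}$. By the pigeonhole principle, infinitely many integer coefficient vectors give a combination of these rows with norm at most 1. Adding such combinations to the last row gives infinitely many $g\in G$ for which $\|g^{-1}\mathbf Y\|$ is bounded. The negative loglikelihood is therefore not sub-compact, and Theorem 4 gives $\rho\ge p-2$ almost surely for $N\ge p-2$.
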